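# Subadditive Demand Estimators for Chance Constrained Vehicle Routing Beyond Moment Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the distributionally robust chance constrained vehicle routing problem with non-negative demands and risk tolerance $\epsilon$. Ghosal and Wiesemann showed that, for moment ambiguity sets, it is equivalent to a two-index formulation whose capacity cuts use the worst-case value-at-risk. We prove the same equivalence, with the same cuts, when the ambiguity set may also contain three kinds of distributions. The first are products of log-concave distributions, for $\epsilon\le\epsilon^\star\approx0.2847$. The second are $(-1)$-concave distributions that obey an explicit bound on joint tail probabilities. The third are log-concave distributions under which the demands of disjoint customer groups have correlation at most $1-\Gamma\epsilon^2$, for an absolute constant $\Gamma$. The last two cases assume $\epsilon\le1/4$. The threshold $\epsilon^\star$, the tail bound and the order $\epsilon^2$ are best possible, and none depends on the number of customers. The equivalence extends to $\phi$-divergence and 1-norm Wasserstein neighborhoods of these ambiguity sets, of any radius.

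**Keywords:** vehicle routing, chance constraints, value-at-risk, log-concavity.

## 1 Introduction

In the capacitated vehicle routing problem (CVRP), a fleet of vehicles must serve a set of customers from a depot at minimum cost. If the demands are random, one can require each route to respect the vehicle capacity with probability at least $1-\epsilon$. The distributionally robust version imposes this requirement for every distribution in an ambiguity set. Branch-and-cut methods for these problems use rounded capacity inequalities (RCIs). Each RCI needs a *demand estimator*, which is a lower bound on the number of vehicles that a group of customers requires.

Ghosal and Wiesemann (2020) obtain an estimator by dividing the worst-case value-at-risk of the group's demand by the capacity and rounding up. They prove that the resulting formulation is exact if this estimator is subadditive, and that it is subadditive for moment ambiguity sets. They also note two limitations. Subadditivity can fail for a known distribution, and hence for $\phi$-divergence and Wasserstein ambiguity sets. Moreover, the worst cases in a moment ambiguity set are implausible two-point distributions.

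One remedy is to change the estimator. Dinh et al. (2018) obtain an exact formulation for general distributions from a union bound. Ghosal et al. (2024) characterize when formulations of this type are exact. Their framework covers Wasserstein and $\phi$-divergence ambiguity sets through other estimators and decision criteria. Exact formulations are therefore available in great generality. We ask when the unmodified value-at-risk cuts, which can be far stronger than union bound cuts, remain valid.

The standard route to subadditivity is convexity of the (worst-case) value-at-risk of $\lambda^\top\tilde q$ in the weights $\lambda$, where $\tilde q$ is the demand vector. Convexity holds for moment ambiguity sets (Xie and Ahmed, 2018; Ghosal and Wiesemann, 2020), for centrally symmetric log-concave and $(-1)$-concave distributions (Meyer and Reisner, 1991; Lagoa et al., 2005; Bobkov, 2010), and for certain Wasserstein balls around a Gaussian distribution (Shen and Jiang, 2021). It fails already for the uniform distribution on a triangle (see Nagy et al., 2019). Symmetry is restrictive in routing, since it rules out all skewed demands. Without symmetry, Grünbaum's inequality gives subadditivity for log-concave distributions up to a factor $e$ in the risk level (see Huang et al., 2019). There are also asymptotic results for a fixed distribution as $\epsilon\to0$ (Daníelsson et al., 2013; Chen et al., 2026).

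We prove subadditivity directly, at the given risk level and without symmetry or convexity. Our contributions are the following.

1. We extend the equivalence theorem of Ghosal and Wiesemann from moment ambiguity sets to arbitrary unions of such sets with shape constrained distributions that meet one of three dependence conditions.
2. We determine the exact range of risk levels for independent log-concave demands. For $\epsilon\le1/4$, we determine the exact joint tail threshold for $(-1)$-concave demands and the exact order of the correlation threshold for log-concave demands.
3. We show that the equivalence carries over to $\phi$-divergence and 1-norm Wasserstein neighborhoods of these ambiguity sets.

Section 2 recalls the model, and Section 3 states the main theorem. Section 4 treats shape constrained distributions, Section 5 treats neighborhoods, and Section 6 concludes. The appendix contains all proofs.

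**Notation.** We write $q(S)=\sum_{i\in S}q_i$ and $[x]_+=\max\{x,0\}$. The value-at-risk at level $u\in(0,1)$ is $\mathbb P\text{-VaR}_{1-u}[X]=\inf\{x:\mathbb P[X>x]\le u\}$, and we omit $\mathbb P$ when it is clear. The area of a planar set $A$ is $|A|$.

## 2 Chance Constrained Vehicle Routing and Its Two-Index Formulation

Consider the complete directed graph on $V=\{0,\dots,n\}$ with depot $0$, customers $V_C=\{1,\dots,n\}$ and arc costs $c(i,j)$. There are $m$ vehicles of capacity $Q>0$. The distribution of $\tilde q$ lies in a nonempty ambiguity set $\mathcal P$ of distributions on $\mathbb R^n_+$. Problem RVRP($\mathcal P$) asks for a cheapest partition of $V_C$ into nonempty ordered routes $R_1,\dots,R_m$ such that

$$\mathbb P[\tilde q(R_k)\le Q]\ge1-\epsilon\qquad\forall\,\mathbb P\in\mathcal P,\ k=1,\dots,m.$$

Define the worst-case value-at-risk and the demand estimator by

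$$W_u(S)=\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-VaR}_{1-u}[\tilde q(S)],\qquad d_{\mathcal P}(S)=\max\{\lceil W_\epsilon(S)/Q\rceil,1\},$$

with $d_{\mathcal P}(\emptyset)=0$. We assume that $W_\epsilon$ is finite. Note that $W_u(S)\le\tau$ if and only if $\mathbb P[\tilde q(S)>\tau]\le u$ for all $\mathbb P\in\mathcal P$.

The two-index vehicle flow formulation 2VF($\mathcal P$) minimizes $\sum c(i,j)x_{ij}$ over binary arc variables. Each customer has in-degree and out-degree $1$, the depot has in-degree and out-degree $m$, and the RCIs read

$$\sum_{i\in V\setminus S}\sum_{j\in S}x_{ij}\ge d_{\mathcal P}(S)\qquad\forall\,\emptyset\ne S\subseteq V_C.$$

The two problems are *equivalent* if mapping route sets to their arc incidence vectors is a bijection between feasible solutions, up to the order of the routes. Theorem 1 of Ghosal and Wiesemann (2020) establishes equivalence under the following condition.

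**(S)** For all $S,T\subseteq V_C$, we have $d_{\mathcal P}(S\cup T)\le d_{\mathcal P}(S)+d_{\mathcal P}(T)$.

Their Theorem 2 verifies (S), under a Slater condition, for *moment ambiguity sets*

$$\{\mathbb P:\ \mathbb P[\tilde q\in\mathcal B]=1,\ \ \mathbb E_{\mathbb P}[\tilde q]=\mu,\ \ \mathbb E_{\mathbb P}[\varphi(\tilde q)]\le\sigma\},\tag{1}$$

where $\mathcal B\subseteq\mathbb R^n_+$ is a compact box and $\varphi$ has real-valued convex components.

We call $\mathcal P$ *subadditive at level $u$* if $W_u(S\cup T)\le W_u(S)+W_u(T)$ for all disjoint $S,T\subseteq V_C$. We use the same term for a single distribution.

## 3 Subadditivity Beyond Moment Ambiguity Sets

A distribution $\mathbb P$ is *log-concave* if

$$\mathbb P[\lambda A+(1-\lambda)B]\ge\mathbb P[A]^\lambda\,\mathbb P[B]^{1-\lambda}$$

for all $\lambda\in(0,1)$ and all compact sets $A,B$ of positive probability. It is *$(-1)$-concave* if this holds with the weighted harmonic mean on the right. The second class contains the first. It also contains the multivariate Student distributions with at least one degree of freedom and their restrictions to convex sets.

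Let $\epsilon^\star=0.28466\ldots$ be the unique solution of $\epsilon(1-2\ln\epsilon)=1$ in $(0,1)$. Let $\Gamma$ be the absolute constant of Theorem 4 below, and set

$$J(u)=\big(1-\sqrt{1-u}\big)\big(\sqrt{1-u}-\sqrt u\big).$$

For a fixed distribution $\mathbb P$ on $\mathbb R^n_+$, write $v_u(S)=\mathbb P\text{-VaR}_{1-u}[\tilde q(S)]$. We call $\mathbb P$ *$\epsilon$-regular* if it satisfies at least one of the following conditions.

**(R1)** We have $\epsilon\le\epsilon^\star$, and the demands are independent and log-concave.

**(R2)** We have $\epsilon\le1/4$, $\mathbb P$ is $(-1)$-concave, and for all disjoint $S,T\subseteq V_C$ and $u\in(0,\epsilon]$,
$$\mathbb P[\tilde q(S)>v_u(S),\ \tilde q(T)>v_u(T)]\le J(u).$$

**(R3)** We have $\epsilon\le1/4$, $\mathbb P$ is log-concave, and $\operatorname{corr}(\tilde q(S),\tilde q(T))\le1-\Gamma\epsilon^2$ for all disjoint $S,T\subseteq V_C$ whose cumulative demands are non-constant.

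We consider two neighborhoods of radius $\theta>0$ of a set $\mathcal P_0$ of distributions. For a convex function $\phi:\mathbb R_+\to[0,\infty]$ with $\phi(1)=0$, the *$\phi$-divergence neighborhood* is

$$\{\mathbb P:\ \exists\,\mathbb P_0\in\mathcal P_0\text{ with }\mathbb P\ll\mathbb P_0\text{ and }\mathbb E_{\mathbb P_0}[\phi(\mathrm d\mathbb P/\mathrm d\mathbb P_0)]\le\theta\}.\tag{2}$$

Now let $\nu\in[1,\infty)$, and let $\mathcal Q=[\underline q,\overline q]\subseteq\mathbb R_+^n$ be a box that supports every member of $\mathcal P_0$. Its upper bounds may be infinite. The *Wasserstein neighborhood* is

$$\{\text{law of }\tilde q:\ \tilde q\in\mathcal Q\text{ a.s., and }\mathbb E\|\tilde q-\tilde q^0\|_1^\nu\le\theta^\nu\text{ for some }\tilde q^0\text{ with law in }\mathcal P_0\}.\tag{3}$$

**Theorem 1.** *Let $\mathcal P_0\neq\emptyset$ be the union of any family of moment ambiguity sets (1) and any family of $\epsilon$-regular distributions. Let $\mathcal P$ be $\mathcal P_0$ or one of its neighborhoods (2) and (3). Then $d_{\mathcal P}$ satisfies (S), and RVRP($\mathcal P$) and 2VF($\mathcal P$) are equivalent.*

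The result of Ghosal and Wiesemann is the case where $\mathcal P$ is a single set of the form (1). The family of $\epsilon$-regular distributions is arbitrary. It may be a singleton, which gives the classical chance constrained CVRP. It may also be cut out by moment equalities, histograms or hypothesis tests.

Conditions (R2) and (R3) refer to all pairs of disjoint customer sets, but they follow from familiar assumptions. Recall that demands are *negatively associated* if bounded non-decreasing functions of disjoint groups of demands have non-positive covariance.

**Corollary 1.** *Theorem 1 admits the following distributions on $\mathbb R^n_+$ as members of $\mathcal P_0$:*

*(i) for $\epsilon\le1/5$, all $(-1)$-concave distributions with negatively associated demands;*

*(ii) for $\epsilon\le1/4$, all log-concave distributions with a nonsingular covariance matrix whose correlation matrix has condition number at most $1/(\Gamma\epsilon^2)$.*

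In particular, every full-dimensional log-concave distribution on $\mathbb R^n_+$ is covered at all sufficiently small risk levels.

To see what is gained, consider the union bound estimator

$$\min\Big\{k\in\{1,2,\dots\}:\ \sup_{\mathbb P\in\mathcal P}\mathbb P[\tilde q(S)>kQ]\le k\epsilon\Big\},$$

which is valid for every ambiguity set (cf. Dinh et al., 2018). It exceeds neither $d_{\mathcal P}(S)$ nor $\lceil1/\epsilon\rceil$. For independent and identically distributed log-concave demands with positive mean, by contrast, $d_{\mathcal P}(S)$ grows linearly in the number of customers in $S$.

## 4 Shape Constrained Ambiguity Sets

Both shape constraints are preserved by affine maps (Borell, 1974, 1975). Subadditivity is therefore a question about the pair $(X,Y)=(\tilde q(S),\tilde q(T))$, namely whether

$$\text{VaR}_{1-\epsilon}[X+Y]\le\text{VaR}_{1-\epsilon}[X]+\text{VaR}_{1-\epsilon}[Y].\tag{4}$$

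### 4.1 Independent Demands

**Theorem 2.** *Inequality (4) holds if $X$ and $Y$ are independent and log-concave and $0<\epsilon\le\epsilon^\star$.*

The range of risk levels cannot be enlarged.

**Example 1.** Take $n=m=2$, independent standard exponential demands and $Q=-\ln\epsilon$. Each customer can be served by one vehicle. For $\epsilon\in(\epsilon^\star,1)$, however,
$$\mathbb P[\tilde q_1+\tilde q_2>2Q]=\epsilon^2(1-2\ln\epsilon)>\epsilon.$$
Hence $d_{\mathcal P}(\{1,2\})\ge3$. Thus RVRP($\mathcal P$) is feasible and 2VF($\mathcal P$) is not.

### 4.2 Bounded Joint Tails

The next result shows that, for $(-1)$-concave demands, (4) can fail only if the two tail events overlap substantially.

**Theorem 3.** *Let $0<\epsilon\le1/4$, and let $(X,Y)$ be $(-1)$-concave. Then (4) holds if*
$$\mathbb P\big[X>\text{VaR}_{1-\epsilon}[X],\ Y>\text{VaR}_{1-\epsilon}[Y]\big]\le J(\epsilon).$$

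Thus one tail event may have conditional probability up to $J(\epsilon)/\epsilon$ given the other. This ratio tends to $1/2$ as $\epsilon\to0$.

| $\epsilon$ | 0.01 | 0.05 | 0.10 | 0.20 |
|---|---|---|---|---|
| $J(\epsilon)/\epsilon$, rounded down | 0.448 | 0.380 | 0.324 | 0.236 |

For every $\epsilon\le1/4$, the bound $J(\epsilon)$ is best possible, even among uniform distributions.

**Example 2.** Let $(\tilde t,\tilde y)$ be uniform on the triangle $\{|y|\le t\le1\}$, and set $\tilde q_1=\tilde t+\alpha\tilde y$ and $\tilde q_2=\tilde t-\alpha\tilde y$. Put $\tau=\sqrt{1-\epsilon}$ and $\alpha^\star=(1-\tau)/(\tau-\sqrt\epsilon)<1$. For $\alpha\in[1-\tau,\alpha^\star)$, we show in the appendix that

$$\text{VaR}_{1-\epsilon}[\tilde q_1]=\text{VaR}_{1-\epsilon}[\tilde q_2]<\tau,\qquad\text{VaR}_{1-\epsilon}[\tilde q_1+\tilde q_2]=2\tau.$$

With $m=2$ and $Q=\text{VaR}_{1-\epsilon}[\tilde q_1]$, equivalence therefore fails as in Example 1. The joint tail probability tends to $J(\epsilon)$ as $\alpha\uparrow\alpha^\star$.

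This family also separates subadditivity from convexity. For $\alpha=1$, the demands are uniform on $\{q\ge0:q_1+q_2\le2\}$. Their tail events are disjoint at all levels $u\le1/4$, so (R2) holds. Yet the violating pairs above are non-negative combinations of these two demands. Hence $\lambda\mapsto\text{VaR}_{1-\epsilon}[\lambda^\top\tilde q]$ is non-convex on $\mathbb R^2_+$ for every $\epsilon\le1/4$, although Theorem 1 applies.

### 4.3 Bounded Correlations

For log-concave demands, a violation of (4) at a small risk level forces almost perfect correlation.

**Theorem 4.** *There is an absolute constant $\Gamma$ such that (4) holds whenever $0<\epsilon\le1/4$, $(X,Y)$ is log-concave with non-constant components, and $\operatorname{corr}(X,Y)\le1-\Gamma\epsilon^2$.*

Our proof does not aim at a useful numerical value of $\Gamma$. The order $\epsilon^2$, however, is exact.

**Example 2 (cont'd).** The variables $\tilde t$ and $\tilde y$ are uncorrelated, with variances $1/18$ and $1/6$. For $\alpha=1-\tau\in[\epsilon/2,1/7]$, inequality (4) fails although
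$$1-\operatorname{corr}(\tilde q_1,\tilde q_2)=\frac{6\alpha^2}{1+3\alpha^2}\ge\epsilon^2.$$

## 5 Divergence and Wasserstein Ambiguity Sets

Individual distributions in the neighborhoods (2) and (3) need not obey any shape constraint, and they need not be subadditive. The worst-case value-at-risk nevertheless inherits subadditivity from the center.

**Proposition 1.** *If $\mathcal P_0$ is subadditive at all levels $u\in(0,\epsilon]$, then its neighborhood (2) is subadditive at level $\epsilon$.*

This follows from the known fact that a divergence ball only changes the risk level of a chance constraint (Jiang and Guan, 2016). For Wasserstein balls, we combine the transport description of ambiguous chance constraints (Xie, 2021; Chen et al., 2024) with a comparison of slacks across risk levels.

**Proposition 2.** *If a distribution $\mathbb P_0$ is subadditive at all levels $u\in(0,\epsilon]$, then the neighborhood (3) of $\{\mathbb P_0\}$ is subadditive at level $\epsilon$.*

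Moment ambiguity sets need a separate argument, since their members need not be subadditive. We use the standard device of concentrating a tail event at its conditional mean (see Pesenti et al., 2020).

**Proposition 3.** *A nonempty moment ambiguity set (1) and its neighborhoods (3) are subadditive at every level $u\in(0,1)$.*

## 6 Conclusions

The value-at-risk cuts of Ghosal and Wiesemann give an exact formulation well beyond moment ambiguity sets. Under conditions (R1)–(R3), they apply to known distributions, to families of shape constrained distributions, and to their $\phi$-divergence and 1-norm Wasserstein neighborhoods.

Our results concern the validity of the cuts. The cost of evaluating them depends on the ambiguity set, and we have not studied it numerically. The results do not cover general empirical distributions or other Wasserstein ground norms. The best constant in Theorem 4 remains open.

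## Appendix: Proofs

We use the following published facts.

**(F1)** A $(-1)$-concave distribution has convex support. If its affine hull has dimension $d\ge1$, the distribution has a density $U^{-(d+1)}$ on that hull, where $U$ is convex with values in $(0,\infty]$ (Borell, 1974, 1975).

**(F2)** Marginals of log-concave functions are log-concave. Products of log-concave distributions are log-concave, and so are the survival functions of univariate log-concave distributions (Prékopa, 1973).

**(F3)** If $g$ is a log-concave density on $\mathbb R^2$ with $g(0)>0$, then $v\mapsto(\int_0^\infty g(tv)\,t\,\mathrm dt)^{-1/2}$ is sublinear (Ball, 1988; see Brazitikos et al., 2014, Section 2.5, for densities that are not even).

**(F4)** There are absolute constants $c_0,c_1>0$ such that every log-concave density $f$ on $\mathbb R^2$ with mean $\mu$ and identity covariance satisfies $f(v)\le c_1e^{-c_0\|v-\mu\|_2}$ (Fresen, 2013; Kim and Samworth, 2016).

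**Proof of Theorem 1.** An $\epsilon$-regular distribution is $u$-regular for all $u\in(0,\epsilon]$. By Theorems 2–4, it is subadditive at all these levels. By Proposition 3, the same holds for nonempty moment ambiguity sets. Propositions 1–3 then show that the neighborhoods of each such distribution and of each such set are subadditive at level $\epsilon$.

Subadditivity at a fixed level is preserved by unions of ambiguity sets, and the neighborhood of a union is the union of the neighborhoods. Hence $\mathcal P$ is subadditive at level $\epsilon$. Since demands are non-negative, all $S,T\subseteq V_C$ satisfy

$$W_\epsilon(S\cup T)\le W_\epsilon(S)+W_\epsilon(T\setminus S)\le W_\epsilon(S)+W_\epsilon(T).$$

The map $x\mapsto\max\{\lceil x/Q\rceil,1\}$ is non-decreasing and subadditive, so (S) holds. Equivalence follows from Theorem 1 of Ghosal and Wiesemann (2020). ∎

**Proof of Corollary 1.** In case (i), the joint tail probability at level $u\le1/5$ is at most $u^2$. Condition (R2) follows from

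$$\frac{J(u)}u=\frac{\sqrt{1-u}-\sqrt u}{1+\sqrt{1-u}}\ge\frac{\sqrt{0.8}-\sqrt{0.2}}2>\frac15.$$

In case (ii), let $\kappa$ be the condition number and $\tilde z$ the vector of standardized demands. For disjoint nonempty $S,T$, the standardized versions of $\tilde q(S)$ and $\tilde q(T)$ are $a^\top\tilde z$ and $b^\top\tilde z$, where $a$ and $b$ have disjoint supports. Thus $\|a+b\|_2=\|a-b\|_2$, and their correlation $\varrho$ satisfies

$$\frac{1+\varrho}{1-\varrho}=\frac{\operatorname{Var}[(a+b)^\top\tilde z]}{\operatorname{Var}[(a-b)^\top\tilde z]}\le\kappa.$$

Hence $1-\varrho\ge2/(\kappa+1)\ge1/\kappa\ge\Gamma\epsilon^2$, which is (R3). ∎

**Proof of Theorem 2.** The claim is trivial if $X$ or $Y$ is constant. Otherwise, shift both values-at-risk to zero, so that $\mathbb P[X>0]=\mathbb P[Y>0]=\epsilon$. Put $L=-\ln\epsilon$. The assumption $\epsilon\le\epsilon^\star$ means that $e^L\ge1+2L$.

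A tangent at zero to the concave function $x\mapsto\ln\mathbb P[X>x]$ gives $\mathbb P[X>x]\le\min\{1,e^{-L-hx}\}$ for all $x$. Letting $x\to-\infty$ shows that $h>0$. Thus $X$ is stochastically dominated by $(E_1-L)/h$, and likewise $Y$ by $(E_2-L)/h'$, where $E_1,E_2$ are independent standard exponential variables. By independence, it suffices to prove

$$\mathbb P[\lambda E_1+(1-\lambda)E_2>L]\le e^{-L}\qquad\forall\,\lambda\in(0,1/2].$$

Such comparisons go back to Bock et al. (1987). We give a direct proof of this one.

Let $g(x)=xe^{-L/x}$ and $g(0)=0$. For $\lambda<1/2$, the probability equals $[g(1-\lambda)-g(\lambda)]/(1-2\lambda)$. By continuity, it is enough to show that

$$D(\lambda):=g(1-\lambda)-g(\lambda)-(1-2\lambda)e^{-L}\le0\quad\text{on }[0,1/2].$$

We have $D(0)=D(1/2)=0$ and $D'(1/2)=2e^{-2L}(e^L-1-2L)\ge0$. Since $g''(x)=L^2x^{-3}e^{-L/x}$, the sign of $D''(\lambda)$ is that of $2L\sinh y-3y$, where $y=\ln((1-\lambda)/\lambda)$. As $\sinh(y)/y$ increases to infinity, there is $\lambda_0\in(0,1/2]$ such that $D$ is convex on $[0,\lambda_0]$ and concave on $[\lambda_0,1/2]$.

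On the second interval, $D$ lies below its tangent at $1/2$ and is thus non-positive. On the first, it is at most $\max\{D(0),D(\lambda_0)\}=0$. ∎

The proofs of Theorems 3 and 4 share two lemmas. In both, $\epsilon\le1/4$ and $(X,Y)$ is a $(-1)$-concave pair that violates (4). After adding constants, we may assume that

$$\text{VaR}_{1-\epsilon}[X]=\text{VaR}_{1-\epsilon}[Y]=0,\qquad\mathbb P[X+Y>0]>\epsilon.$$

Let $u_1=(1,0)$, $u_2=(0,1)$, $u_3=(-1,1)$ and $u_{i+3}=-u_i$, with indices modulo 6. Let $C_i$ be the cone spanned by $u_i$ and $u_{i+1}$, and put $a_i=\mathbb P[(X,Y)\in C_i]$. The first lemma replaces the distribution by a convex body, following Ball (1988) and Bobkov (2010).

**Lemma 1.** *The pair $(X,Y)$ has a density $f$, and*

$$a_1+a_2+a_3=a_5+a_6+a_1=\epsilon,\qquad a_4=1-2\epsilon+a_1,\qquad a_2>a_5,\qquad a_6>a_3.\tag{5}$$

*Moreover, there is a compact convex set $K$, with the origin in its interior, such that*

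$$r(v):=\max\{t:tv\in K\}=\Big(2\int_0^\infty f(tv)\,t\,\mathrm dt\Big)^{1/2}\quad\forall\,v\ne0,\qquad|K\cap C_i|=a_i\quad\forall\,i.$$

*Such a set also exists after any invertible linear change of coordinates.*

**Proof of Lemma 1.** Neither $X$ nor $Y$ is constant, since (4) would then hold. By (F1), both have densities, so $\mathbb P[X>0]=\mathbb P[Y>0]=\epsilon$. The events $\{X<0<X+Y\}$, $\{Y<0<X+Y\}$ and $\{X<0,Y<0\}$ therefore have positive probability. They correspond to the interiors of $C_2$, $C_6$ and $C_4$.

Pick a point of the support in each of these interiors. A nonzero linear function that is non-negative at the first two points is positive on the interior of $C_1$, and hence negative at the third point. The origin is thus interior to the convex support. By (F1), there is a density $f=U^{-3}$ with $U$ convex and finite near the origin. Relations (5) now follow from $a_6+a_1+a_2>\epsilon$.

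Define $g(v)=\frac12\int_0^\infty e^{-sU(v/s)}\,\mathrm ds$. This is finite and positive because $U(v/s)\to U(0)\in(0,\infty)$ as $s\to\infty$. The exponent is jointly concave in $(s,v)$, so $g$ is log-concave by (F2). Substituting $t=sz$ gives

$$\int_0^\infty g(tv)\,t\,\mathrm dt=\frac12\int_0^\infty z\int_0^\infty s^2e^{-sU(zv)}\,\mathrm ds\,\mathrm dz=\int_0^\infty f(zv)\,z\,\mathrm dz.$$

In particular, $g$ is a density. Define $r$ by the integral in the statement. By (F3), $\|v\|_K:=1/r(v)$, with $\|0\|_K=0$, is a finite sublinear function. Hence $K=\{v:\|v\|_K\le1\}$ is closed and convex, with the origin in its interior. Polar coordinates give $|K\cap C_i|=a_i$. Thus $K$ has area one and is bounded. The construction applies in any linear coordinates. ∎

The second lemma compares half of $K$ with a triangle, in the spirit of the classical proof of Winternitz's theorem. Write $r_i=r(u_i)$.

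**Lemma 2.** *Fix $i$, and let $b\ge a_i$, $0<a\le a_{i+1}$ and $b'\ge a_{i+2}$. Then there are $\xi\ge\sqrt{r_i/r_{i+1}}$ and $\eta\ge\sqrt{r_{i+3}/r_{i+2}}$ such that*

$$\xi^2+\eta^2-\frac{(\sqrt b\,\xi+\sqrt{b'}\,\eta)^2}{b+a+b'}\le1.\tag{6}$$

*If $a<a_{i+1}$, the bound on $\xi$ can be taken to be strict.*

**Proof of Lemma 2.** An area-preserving linear map sends each $u_i$ to $u_{i+1}$, so we may take $i=1$. The linear functions

$$\ell(x,y)=\frac x{r_1}+\frac y{r_2},\qquad\ell'(x,y)=-\frac x{r_4}+\Big(\frac1{r_3}-\frac1{r_4}\Big)y$$

agree with $\|\cdot\|_K$ at $u_1,u_2$ and at $u_3,u_4$, respectively. For nonzero $v\in C_2$, write $u_2=\alpha u_1+\beta v$ with $\alpha\ge0$ and $\beta>0$. Sublinearity gives $\ell(u_2)\le\alpha\ell(u_1)+\beta\|v\|_K$, that is, $\ell(v)\le\|v\|_K$. Writing $u_3$ in terms of $u_4$ and $v$ gives $\ell'(v)\le\|v\|_K$ in the same way. Also, $\ell(u_4)<0$ and $\ell'(u_1)<0$.

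The convex set $\Delta=\{y\ge0,\ \ell\le1,\ \ell'\le1\}$ therefore contains $K\cap C_2$ and the triangles with vertices $0,r_1u_1,r_2u_2$ and $0,r_3u_3,r_4u_4$. These triangles have areas $t=r_1r_2/2\le a_1$ and $t'=r_3r_4/2\le a_3$. Hence $|\Delta|\ge N:=t+a_2+t'$.

Put $\xi_0=\sqrt{r_1/r_2}$, $\eta_0=\sqrt{r_4/r_3}$ and $\kappa=\xi_0^2+\eta_0^2-1$. The section of $\Delta$ at height $y\ge0$ has length $[r_1+r_4-\kappa y]_+$. If $\kappa>0$, then $|\Delta|=(r_1+r_4)^2/(2\kappa)$. For either sign of $\kappa$, we obtain

$$\kappa\le M^2/N,\qquad\text{where }M:=(r_1+r_4)/\sqrt2=\sqrt t\,\xi_0+\sqrt{t'}\,\eta_0.$$

Set $w=\xi_0-\sqrt t\,M/N$, $w'=\eta_0-\sqrt{t'}\,M/N$ and $\lambda=\sqrt{a_2/a}\,M/N$. Then

$$w^2+w'^2+a\lambda^2=\xi_0^2+\eta_0^2-M^2/N\le1.$$

Define $\xi=w+\lambda\sqrt b$ and $\eta=w'+\lambda\sqrt{b'}$. Then $\xi\ge\xi_0$ and $\eta\ge\eta_0$, strictly if $a<a_2$. Moreover,

$$(\xi-\lambda\sqrt b)^2+(\eta-\lambda\sqrt{b'})^2+a\lambda^2\le1.$$

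Minimizing the left side over $\lambda$, with $\xi$ and $\eta$ fixed, gives (6). ∎

**Proof of Theorem 3.** Suppose that (4) fails. We show that the joint tail probability $j=a_1>0$ exceeds $J(\epsilon)$. Put $\delta=\epsilon-j$. By (5), we can choose $x\in(a_5,a_2)$, and then $x':=\delta-x\in(a_3,a_6)$. Define

$$p=\frac x\delta,\qquad p'=\frac{x'}\delta=1-p,\qquad k=\sqrt{\frac{p'}p},\qquad\gamma=\sqrt{\frac\delta{1-\epsilon}}\le\frac1{\sqrt3}.$$

*Step 1: the half-planes $Y\ge0$ and $X\ge0$.* Apply Lemma 2 with $i=1$ and $(b,a,b')=(j,x,x')$. Completing the square turns (6) into

$$\frac\delta\epsilon\Big(\xi-\frac{\sqrt{jx'}}\delta\,\eta\Big)^2+p\,\eta^2\le1.$$

Write $\sqrt p\,\eta=\cos\alpha$ with $\alpha\in[0,\pi/2)$. We obtain

$$\sqrt{\delta r_1/r_2}<k\sqrt j\cos\alpha+\sqrt\epsilon\sin\alpha,\qquad\sqrt{r_3/r_4}\ge\sqrt p\,\sec\alpha.$$

Next apply the lemma with $i=5$ and $(b,a,b')=(x,x',j)$. The same calculation, with the roles of $\xi$ and $\eta$ exchanged, gives $\alpha'\in[0,\pi/2)$ with

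$$\sqrt{\delta r_2/r_1}\le k^{-1}\sqrt j\cos\alpha'+\sqrt\epsilon\sin\alpha',\qquad\sqrt{r_6/r_5}\ge\sqrt{p'}\sec\alpha'.$$

Multiplying the two left inequalities yields

$$\delta<j\cos\alpha\cos\alpha'+\epsilon\sin\alpha\sin\alpha'+\sqrt{j\epsilon}\,\big(k^{-1}\sin\alpha\cos\alpha'+k\cos\alpha\sin\alpha'\big).\tag{7}$$

*Step 2: the half-plane $X+Y\le0$.* Apply Lemma 2 with $i=3$ and $(b,a,b')=(x',a_4,x)$, whose entries sum to $1-\epsilon$. Write $(\xi,\eta)=(\sqrt p\,z,\sqrt{p'}\,z')$. By Step 1, $z\ge\sec\alpha$ and $z'\ge\sec\alpha'$. Inequality (6) reads

$$G(z,z'):=pz^2+p'z'^2-\gamma^2pp'(z+z')^2\le1.$$

Equivalently, $(z^2-1)/p'+(z'^2-1)/p\le\gamma^2(z+z')^2$. By the Cauchy–Schwarz inequality, every pair $z,z'\ge1$ with $G(z,z')\le1$ satisfies

$$\max\Big\{\sqrt{z^2-1}+\sqrt{z'^2-1},\ \ k^{-1}\sqrt{z^2-1}+k\sqrt{z'^2-1}\Big\}\le\gamma(z+z').\tag{8}$$

Since $\sqrt{z'^2-1}\ge\gamma(z'-1)$, the first bound in (8) gives $\sqrt{z^2-1}\le\gamma(z+1)$. As $\gamma^2\le1/3$, it follows that $z\le2$, and likewise $z'\le2$.

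On $[1,2]^2$ we have $\partial G/\partial z\ge2p\,(z-(z+2)/3)\ge0$, and similarly $\partial G/\partial z'\ge0$. Hence $G(\sec\alpha,\sec\alpha')\le1$, so (8) holds at $(\sec\alpha,\sec\alpha')$. Multiply it by $\cos\alpha\cos\alpha'$ and put $\bar\alpha=(\alpha+\alpha')/2$. Since $\cos\alpha+\cos\alpha'\le2\cos\bar\alpha$ and $\sin(\alpha+\alpha')=2\sin\bar\alpha\cos\bar\alpha$, we get

$$\sin\bar\alpha\le\gamma,\qquad k^{-1}\sin\alpha\cos\alpha'+k\cos\alpha\sin\alpha'\le2\gamma\cos\bar\alpha.\tag{9}$$

*Step 3: conclusion.* We have $\cos\alpha\cos\alpha'\le\cos^2\bar\alpha$ and $\sin\alpha\sin\alpha'\le\sin^2\bar\alpha$. By (7) and (9), the convex quadratic

$$H(c)=\delta c^2-2\gamma\sqrt{j\epsilon}\,c-j$$

is negative at $c=\cos\bar\alpha$. It is also negative at $c=0$. By (9), the point $c^\ast=\sqrt{1-\gamma^2}=\sqrt{a_4/(1-\epsilon)}$ lies between these two. Therefore

$$0>H(c^\ast)=\delta-\big(\sqrt j\,c^\ast+\sqrt\epsilon\,\gamma\big)^2.$$

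This says that $\sqrt{\delta(1-\epsilon)}<\sqrt{ja_4}+\sqrt{\epsilon\delta}$, or

$$(\epsilon-j)\big(\sqrt{1-\epsilon}-\sqrt\epsilon\big)^2<j\,(1-2\epsilon+j).$$

The left side decreases in $j\ge0$, and the right side increases. The two sides agree at $j=J(\epsilon)$, where

$$\epsilon-j=(1-\sqrt{1-\epsilon})(1+\sqrt\epsilon),\qquad1-2\epsilon+j=(\sqrt{1-\epsilon}-\sqrt\epsilon)(1+\sqrt\epsilon).$$

Hence $j>J(\epsilon)$. ∎

**Verification of Example 2.** Since $\mathbb P[\tilde t\le t]=t^2$ on $[0,1]$, the value-at-risk of the sum is $2\tau$. Let $\alpha\in[1-\tau,\alpha^\star]$. Each demand takes the values $0$, $1-\alpha\le\tau$ and $1+\alpha$ at the vertices of the triangle. Therefore

$$\mathbb P[\tilde q_i>\tau]=\frac{(1+\alpha-\tau)^2}{2\alpha(1+\alpha)}.$$

The convex function $\alpha\mapsto(1+\alpha-\tau)^2-2\epsilon\alpha(1+\alpha)$ equals $-2\tau(1-\tau)^3<0$ at $\alpha=1-\tau$. It vanishes at $\alpha^\star$, because with $s=\sqrt\epsilon$ we have

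$$1+\alpha^\star=\frac{1-s}{\tau-s},\qquad1+\alpha^\star-\tau=\frac{s(\tau+s-1)}{\tau-s},\qquad(\tau+s-1)^2=2(1-\tau)(1-s).$$

The individual values-at-risk are thus below $\tau$ for $\alpha<\alpha^\star$ and equal to $\tau$ at $\alpha^\star$. At $\alpha^\star$, the joint tail event is the triangle $\{\tau+\alpha^\star|y|<t\le1\}$. Its probability is $(1-\tau)^2/\alpha^\star=J(\epsilon)$. The values-at-risk, and with them the joint tail probability, are continuous in $\alpha$. ∎

**Proof of Theorem 4.** Suppose that a log-concave pair violates (4). By Lemma 1, its covariance matrix is nonsingular. Change coordinates linearly so that the covariance is the identity, and let $f$, $K$, $r$ and $C_i$ refer to the new coordinates. The cone $C_4=\{X\le0,Y\le0\}$ then has opening angle $\pi-\arccos\varrho$, where $\varrho=\operatorname{corr}(X,Y)$.

*Step 1: radial bounds.* Let $\mu$ be the mean and $z=\|\mu\|_2$. For a unit vector $\omega$ and $t\ge0$, we have $\|t\omega-\mu\|_2\ge|t-z|$. If $\omega^\top\mu\le0$, we also have $\|t\omega-\mu\|_2\ge(t+z)/2$. By (F4), there is an absolute constant $c_2$ such that

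$$r(\omega)^2\le c_2(1+z)=:R^2,\qquad\min\{r(\omega),r(-\omega)\}^2\le c_2e^{-c_0z/2}.\tag{10}$$

*Step 2: the radius $R$ is bounded.* Since $C_2=-C_5$ and $a_2>a_5$, some unit vector $\omega$ in the interior of $C_5$ satisfies $r(-\omega)>r(\omega)$. Thus $A=r(\omega)\omega$ is a boundary point of $K$ with $-A\in K$. In the same way, $a_6>a_3$ gives a boundary point $B$ in the interior of $C_3$ with $-B\in K$.

The points $A$ and $B$ are linearly independent, and the cone they span contains $C_4$. If $v=\alpha A+\beta B\in K$ with $\alpha,\beta\ge0$, then

$$\alpha=\|\alpha A\|_K\le\|v\|_K+\beta\|-B\|_K\le1+\beta.$$

Likewise $\beta\le1+\alpha$. So $K\cap C_4$ lies in the strip $|\alpha-\beta|\le1$, whose width is at most $2\|A\|_2$. It also lies in the disc of radius $R$ around the origin. By (5) and (10),

$$\frac12\le a_4\le4R\|A\|_2\le4c_2\sqrt{1+z}\;e^{-c_0z/4}.$$

This bounds $z$ by an absolute constant. Hence $R\le R_0$ for an absolute constant $R_0$, and $\|A\|_2\ge1/(8R_0)$.

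*Step 3: the set $K$ contains a half-disc.* The set $K\cap C_4$ lies on one side of the line through $\pm A$, inside the disc of radius $R_0$, and it has area at least $1/2$. It therefore contains a point $P$ at distance at least $1/(4R_0)$ from that line.

The triangle with vertices $A,-A,P$ lies in $K$. The lines through its two sides at $P$ have distance at least

$$h:=\frac1{8R_0}\cdot\frac1{4R_0}\cdot\frac1{2R_0}$$

from the origin. So $K$ contains the half-disc of radius $h$ around the origin on the side of $C_4$. The part of this half-disc outside $C_4$ has area $\frac12h^2\arccos\varrho$, and this is at most $1-a_4\le2\epsilon$. Consequently,

$$1-\varrho\le\tfrac12(\arccos\varrho)^2\le8\epsilon^2/h^4.$$

The theorem holds with $\Gamma=9/h^4$. ∎

**Proof of Proposition 1.** Set $g(0)=0$, $g(1)=1$ and, for $p\in(0,1)$,

$$g(p)=\sup\Big\{p'\in[0,1]:\ p\,\phi\Big(\frac{p'}p\Big)+(1-p)\,\phi\Big(\frac{1-p'}{1-p}\Big)\le\theta\Big\}.$$

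The supremum of $\mathbb P[E]$ over the ball around $\mathbb P_0$ equals $g(\mathbb P_0[E])$. Indeed, Jensen's inequality gives the upper bound, and densities that are constant on $E$ and on its complement give the lower bound.

The constraint is jointly convex in $(p,p')$, so $g$ is concave on $(0,1)$. Since $p\le g(p)\le1$, it is continuous and non-decreasing on $(0,1]$. Therefore $\{p:g(p)\le\epsilon\}=[0,u]$ for some $u\in[0,\epsilon]$.

The worst-case value-at-risk of the neighborhood at level $\epsilon$ thus equals that of $\mathcal P_0$ at level $u$. For $u>0$, it is subadditive by assumption. For $u=0$, it is a worst-case essential supremum, which is always subadditive. ∎

**Proof of Proposition 2.** Let $v_u$ refer to $\mathbb P_0$ and $W_\epsilon$ to the neighborhood. For $\tau\in\mathbb R$, put

$$I(S,\tau)=\int_0^\epsilon[\tau-v_u(S)]_+^\nu\,\mathrm du.$$

The integrand is bounded and non-decreasing in $u$. We claim that $I(S,\tau)\ge\theta^\nu$ implies $W_\epsilon(S)\le\tau$, and that the converse holds if $\tau<\overline q(S)$.

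For the first claim, suppose that $\tilde q$ is as in (3) and that $\tilde q(S)>\tau$ with probability $p>\epsilon$. On this event, $\|\tilde q-\tilde q^0\|_1\ge[\tau-\tilde q^0(S)]_+$. Hence

$$\theta^\nu\ge\int_0^p[\tau-v_u(S)]_+^\nu\,\mathrm du>I(S,\tau),$$

a contradiction. The last inequality is strict because $I(S,\tau)>0$ makes the integrand positive for $u\ge\epsilon$.

For the converse, suppose that $I(S,\tau)<\theta^\nu$. Choose $p\in(\epsilon,1)$ and $\tau'\in(\tau,\overline q(S))$ with $\int_0^p[\tau'-v_u(S)]_+^\nu\,\mathrm du\le\theta^\nu$. Realize $\tilde q^0\sim\mathbb P_0$ together with a uniform variable $\tilde u$ on $(0,1)$ such that $\tilde q^0(S)=v_{\tilde u}(S)$ almost surely. On $\{\tilde u<p\}$, raise the demands in $S$ within $\mathcal Q$ by a total of $[\tau'-\tilde q^0(S)]_+$. The resulting law lies in (3) and shows that $W_\epsilon(S)>\tau$.

Now let $S,T$ be disjoint, and put $\tau_S=W_\epsilon(S)$ and $\tau_T=W_\epsilon(T)$. If $\tau_S\ge\overline q(S)$ and $\tau_T\ge\overline q(T)$, subadditivity is immediate. Otherwise, consider the non-decreasing slacks $s_S(u)=\tau_S-v_u(S)$ and $s_T(u)=\tau_T-v_u(T)$.

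We can name the two sets so that $\tau_S<\overline q(S)$ and $s_T\ge0$ wherever $s_S>0$. Indeed, if one set reaches its upper bound, call it $T$. Its slack is then non-negative everywhere. If neither does, use the fact that the intervals $\{s_S>0\}$ and $\{s_T>0\}$ are nested.

For $u\le\epsilon$, subadditivity of $\mathbb P_0$ gives

$$[\tau_S+\tau_T-v_u(S\cup T)]_+\ge[s_S(u)+s_T(u)]_+\ge[s_S(u)]_+.$$

Hence $I(S\cup T,\tau_S+\tau_T)\ge I(S,\tau_S)\ge\theta^\nu$, and so $W_\epsilon(S\cup T)\le\tau_S+\tau_T$. ∎

**Proof of Proposition 3.** We treat (3) with $\theta\ge0$, since $\theta=0$ gives the moment ambiguity set itself. Suppose that subadditivity at level $u$ fails for disjoint $S,T$. Then there is a pair $(\tilde q^0,\tilde q)$ as in (3) for which the event

$$E=\{\tilde q(S\cup T)>W_u(S)+W_u(T)\}$$

has probability greater than $u$. Both vectors are integrable. On $E$, replace the pair by its conditional mean $(\hat q^0,\hat q)$ given $E$.

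This preserves the box constraints and the means. By Jensen's inequality, it increases neither $\mathbb E[\varphi(\tilde q^0)]$ nor the transport cost. The new law of $\tilde q$ therefore lies in (3). It puts mass greater than $u$ on $\hat q$, which satisfies $\hat q(S)>W_u(S)$ or $\hat q(T)>W_u(T)$. This contradicts the definition of $W_u$. ∎

## References

K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica*, 88:69–84, 1988.

S. G. Bobkov. Convex bodies and norms associated to convex measures. *Probability Theory and Related Fields*, 147:303–332, 2010.

M. E. Bock, P. Diaconis, F. W. Huffer, and M. D. Perlman. Inequalities for linear combinations of gamma random variables. *Canadian Journal of Statistics*, 15:387–395, 1987.

C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12:239–252, 1974.

C. Borell. Convex set functions in $d$-space. *Periodica Mathematica Hungarica*, 6:111–136, 1975.

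S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. American Mathematical Society, 2014.

Y. Chen, K. C. Cheung, H. K. Ling, Q. Tang, and S. C. P. Yam. Asymptotic diversification of value-at-risk with heterogeneous tails. arXiv:2611.41694, 2026.

Z. Chen, D. Kuhn, and W. Wiesemann. Data-driven chance constrained programs over Wasserstein balls. *Operations Research*, 72:410–424, 2024.

J. Daníelsson, B. N. Jorgensen, G. Samorodnitsky, M. Sarma, and C. G. de Vries. Fat tails, VaR and subadditivity. *Journal of Econometrics*, 172:283–291, 2013.

T. Dinh, R. Fukasawa, and J. Luedtke. Exact algorithms for the chance-constrained vehicle routing problem. *Mathematical Programming*, 172:105–138, 2018.

D. Fresen. A multivariate Gnedenko law of large numbers. *Annals of Probability*, 41:3051–3080, 2013.

S. Ghosal, C. P. Ho, and W. Wiesemann. A unifying framework for the capacitated vehicle routing problem under risk and ambiguity. *Operations Research*, 72:425–443, 2024.

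S. Ghosal and W. Wiesemann. The distributionally robust chance-constrained vehicle routing problem. *Operations Research*, 68:716–732, 2020. Theorem numbers refer to the manuscript of April 12, 2019.

H. Huang, B. A. Slomka, and E. M. Werner. Ulam floating bodies. *Journal of the London Mathematical Society*, 100:425–446, 2019.

R. Jiang and Y. Guan. Data-driven chance constrained stochastic program. *Mathematical Programming*, 158:291–327, 2016.

A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Annals of Statistics*, 44:2756–2779, 2016.

C. M. Lagoa, X. Li, and M. Sznaier. Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM Journal on Optimization*, 15:938–951, 2005.

M. Meyer and S. Reisner. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geometriae Dedicata*, 37:327–337, 1991.

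S. Nagy, C. Schütt, and E. M. Werner. Halfspace depth and floating body. *Statistics Surveys*, 13:52–118, 2019.

S. M. Pesenti, Q. Wang, and R. Wang. Optimizing distortion riskmetrics with distributional uncertainty. arXiv:2011.04889, 2020.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

H. Shen and R. Jiang. Convex chance-constrained programs with Wasserstein ambiguity. arXiv:2111.02486, 2021.

W. Xie. On distributionally robust chance constrained programs with Wasserstein distance. *Mathematical Programming*, 186:115–155, 2021.

W. Xie and S. Ahmed. On deterministic reformulations of distributionally robust joint chance constrained optimization problems. *SIAM Journal on Optimization*, 28:1151–1182, 2018.
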